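# THE SKIPPING PARAMETER AND THE RADIUS OF LOCAL CONVERGENCE OF THE SYMMETRIC RANK-ONE ITERATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurate the initial matrix of the full-step SR1 iteration must be, in terms of the dimension $N$ and the parameter $\sigma\in(0,1)$ of the skipping test. We take the worst case over equations whose Jacobian is Lipschitz continuous and, at the root, symmetric, nonsingular, and possibly indefinite. For fixed $\sigma$, the relative accuracy that guarantees local convergence has exact order $N^{-\alpha(\sigma)}$. The exponent is defined by a scalar inequality. It equals $1$ if and only if $\sigma\ge 1/\sqrt2$, and it grows like $\log_2(1/\sigma)$ as $\sigma\to0$. For a pointwise SR1 method in optimal control, the sufficient condition holds at regular solutions with $N$ replaced by the number of states and controls.

**Key words.** SR1 update, skipping test, bounded deterioration, Schatten quasi-norm, pointwise quasi-Newton method

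**AMS(MOS) subject classifications.** 15A42, 49M15, 65H10, 65K10, 90C53

## 1. Introduction.

The symmetric rank-one (SR1) method [2] is a secant method for problems with a symmetric Jacobian. The denominator of its update can vanish, and implementations guard against this with a test that depends on a parameter $\sigma$. We ask how the choice of $\sigma$ affects the set of initial matrices for which the iteration is locally convergent.

Consider the equation $F(x)=0$ in $R^N$. We write $\|\cdot\|$ for the Euclidean norm and for the induced matrix norm.

ASSUMPTION 1.1. *$F(x^*)=0$, and $F'$ exists and has Lipschitz constant $\gamma$ on a ball $\|x-x^*\|<\delta_0$. The matrix $A=F'(x^*)$ is symmetric and nonsingular, and $\beta=\|A^{-1}\|$.*

Given $x_c$ and a symmetric nonsingular $B_c$, the iteration takes the full step

$$s=-B_c^{-1}F(x_c),\qquad x_+=x_c+s,\qquad y=F(x_+)-F(x_c). \tag{1.1}$$

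With $r=y-B_cs$, the next matrix is

$$B_+=B_c+\frac{rr^T}{r^Ts}, \tag{1.2}$$

provided that

$$r\ne0\quad\text{and}\quad |r^Ts|\ge\sigma\|r\|\|s\|. \tag{1.3}$$

Otherwise $B_+=B_c$. Here $\sigma\in(0,1)$ is fixed. As in [10], a step is **major** if (1.3) holds and **minor** if it does not. For the data (1.1) we have $r=F(x_+)$. We write $e=x-x^*$ and $E=B-A$.

Kelley and Sachs [10] proved local q-linear convergence when the major steps are uniformly linearly independent. They also proposed to treat $\sigma$ as a stability parameter, and observed smaller matrix errors when it was increased. Their estimates, like those of Conn, Gould, and Toint [6] and Arguillère [1], contain the factor $(1+2/\sigma)^m$ for $m$ updates. Independence requires at least $N$ updates, so the bound on $\|E_0\|$ in [10] is exponentially small in $N$. These estimates do not say how much of the instability is real.

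Other analyses remove the instability by an assumption or by a change of method. Boundedness of the matrices is a hypothesis in [12] and [4]. In [14] and [19] the problem is strongly convex and a correction keeps the matrix error semidefinite. Saddle point problems are treated in [15] by approximating the square of the Hessian. The two-sided update of [8] needs no independence assumption but uses adjoint derivatives.

To make the question precise, let $R(N,\sigma)$ be the supremum of the numbers $R$ with the following property: for every $F$ that satisfies Assumption 1.1 in $R^N$ and every symmetric $B_0$ with $\beta\|E_0\|\le R$, the iteration is well defined and converges to $x^*$ from all $x_0$ sufficiently near $x^*$. No condition is placed on the steps. For Broyden's method the corresponding radius is bounded below independently of $N$, by the bounded deterioration argument of [3].

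Let

$$h(b)=\frac{\sigma^2(1+b)}{\sigma^2+b},$$

and let $p(\sigma)$ be the largest $p\in(0,1]$ such that

$$b^p+h(b)^p\ge1\quad\text{for all } b>0. \tag{1.4}$$

Set $\alpha(\sigma)=1/p(\sigma)$. Our main result is that

$$\tfrac12N^{-\alpha(\sigma)}\le R(N,\sigma)\le C_\sigma N^{-\alpha(\sigma)}. \tag{1.5}$$

Thus the instability is polynomial, and $\sigma$ determines its degree. The degree reaches its least value, one, at $\sigma=1/\sqrt2$. The upper bound comes from smooth gradient maps with an orthogonal, indefinite Jacobian at the root, for which the iterates tend to infinity from points arbitrarily near the root. We do not claim that the exponent is sharp for positive definite Jacobians or for linear equations.

In § 2 we show that, for exact secant data, the update does not increase the Schatten $p(\sigma)$ quasi-norm of the error, and we deduce the lower bound in (1.5). The upper bound is proved in § 3. In § 4 we apply the estimates to the pointwise method of [11] and [10]. Values of the exponent are listed in § 5.

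## 2. Basic Estimates and Local Convergence.

For a symmetric matrix $E$ and $q>0$, let $\|E\|_q^q$ be the sum of the $q$th powers of the absolute values of the eigenvalues. Then $\|E\|_q$ is nonincreasing in $q$, and $\|E\|\le\|E\|_q\le N^{1/q}\|E\|$. We use the inequality of McCarthy [17] and Rotfel'd [18],

$$\|X+Y\|_q^q\le\|X\|_q^q+\|Y\|_q^q\qquad(0<q\le1). \tag{2.1}$$

We call $s$ **admissible** for $E$ if $Es\neq0$ and $|s^TEs|\ge\sigma\|s\|\|Es\|$, and **strictly admissible** if this inequality is strict. For such $s$ we set

$$U(E,s)=E-\frac{Ess^TE}{s^TEs}.$$

If $y=As$, then a step is major exactly when it is admissible for $E_c$, and in that case $E_+=U(E_c,s)$.

### 2.1. The Exponent.

For $a,b>0$ we have

$$a\ge h(b)\iff ab\ge\sigma^2(1-a+b), \tag{2.2}$$

and equality on one side is equivalent to equality on the other. Also,

$$1-h(b)=\frac{(1-\sigma^2)b}{\sigma^2+b}\in(0,1). \tag{2.3}$$

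LEMMA 2.1. *The number $p(\sigma)$ is well defined, and*

$$\log_2(1/\sigma)\le\alpha(\sigma)\le\lceil\log_2(2+1/\sigma)\rceil. \tag{2.4}$$

*Moreover, $p(\sigma)=1$ if and only if $\sigma\ge1/\sqrt2$. If $p=p(\sigma)<1$, then equality holds in (1.4) for some $b\in(0,1)$.*

*Proof.* Only $b<1$ matters in (1.4), and for such $b$ the left side is continuous and decreasing in $p$. Hence a largest $p$ exists as soon as (1.4) holds for one $p$.

Let $m=\lceil\log_2(2+1/\sigma)\rceil$ and $a=h(b)$. We pair opposite terms of the binomial expansion, apply the arithmetic-geometric mean inequality, and use (2.2):

$$(a^{1/m}+b^{1/m})^m\ge a+b+(2^m-2)\sqrt{ab}\ge a+\sqrt{1-a+b}\ge1.$$

So (1.4) holds for $p=1/m$. Since $h(\sigma)=\sigma$, (1.4) implies $2\sigma^p\ge1$. This proves (2.4).

By (2.3), $b+h(b)\ge1$ if and only if $b\ge1-2\sigma^2$. This proves the second assertion.

Suppose that $p=p(\sigma)<\bar p<1$. Choose $p_j\downarrow p$ with $p<p_j\le\bar p$, and choose $b_j\in(0,1)$ that violates (1.4) for $p_j$. Then

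$$b_j^{\bar p}\le b_j^{p_j}<1-h(b_j)^{p_j}\le1-h(b_j)\le b_j/\sigma^2,$$

so the $b_j$ are bounded away from zero. A limit point $b$ satisfies $b^p+h(b)^p\le1$. Hence $b<1$ and equality holds. □

From now on $p=p(\sigma)$ and $\alpha=1/p$.

### 2.2. Stability.

The next lemma is the basis of the analysis. The matrix $U(E,s)$ is a Schur complement, and we compare its trace and determinant with those of $E$. Traces and determinants are familiar tools for the BFGS update [5], and determinants give subexponential growth bounds for pivoted Gaussian elimination [7]. Here they reduce the problem to two dimensions, by an extremal argument of the kind used for the Markov moment problem [13].

LEMMA 2.2. *If $E$ is symmetric and $s$ is admissible for $E$, then*

$$\|U(E,s)\|_p\le\|E\|_p. \tag{2.5}$$

*Proof.* Projecting $s$ onto the range of $E$ preserves $Es$ and $s^TEs$ and does not increase $\|s\|$. Both $E$ and $E_+=U(E,s)$ vanish on the null space of $E$. After restricting to the range, scaling $s$, and possibly changing the sign of $E$, we may therefore assume that $E$ is nonsingular, $\|s\|=1$, and $d=s^TEs>0$.

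In an orthonormal basis that begins with $s$ we have $E_+=\operatorname{diag}(0,S)$, where $S$ is the Schur complement of the pivot $d$. Hence $\det E=d\det S$, and $E$ is congruent to $\operatorname{diag}(d,S)$.

Denote the positive eigenvalues of $E$ by $\lambda_0,\dots,\lambda_m$ and the negative ones by $-\nu_1,\dots,-\nu_l$. By the law of inertia, $S$ has positive eigenvalues $\mu_1,\dots,\mu_m$ and negative eigenvalues $-\omega_1,\dots,-\omega_l$. Since $E-E_+$ is positive semidefinite of rank one, the eigenvalues interlace:

$$0<\lambda_0\le\mu_1\le\lambda_1\le\dots\le\mu_m\le\lambda_m,\qquad 0<\nu_1\le\omega_1\le\dots\le\nu_l\le\omega_l.$$

For $q>0$ put

$$P_q=\sum_{i=0}^m\lambda_i^q-\sum_{i=1}^m\mu_i^q,\qquad Q_q=\sum_{j=1}^l(\omega_j^q-\nu_j^q).$$

We must show that $Q_p\le P_p$.

Let $a_0=\lambda_0$ and $a_i=a_{i-1}\lambda_i/\mu_i$. By induction $a_{i-1}\le\lambda_{i-1}\le\mu_i$, and so

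$$a_i^q-a_{i-1}^q=(a_{i-1}/\mu_i)^q(\lambda_i^q-\mu_i^q)\le\lambda_i^q-\mu_i^q.$$

Summing over $i$, we find that $a=a_m=\prod\lambda_i/\prod\mu_i$ satisfies

$$a^q\le P_q\quad\text{for all }q>0. \tag{2.6}$$

Let $J$ be the union of the nonoverlapping intervals $[\nu_j,\omega_j]$, so that $Q_q=q\int_Jt^{q-1}dt$. If $J$ has measure zero, then $Q_p=0$ and we are done. Otherwise define $0<b<c$ by

$$c-b=\int_Jdt,\qquad \log\frac cb=\int_J\frac{dt}t. \tag{2.7}$$

The concave function $u\mapsto u^{1-p}$ lies on or above its chord on $[1/c,1/b]$, and on or below the extended chord elsewhere. Hence there are constants $k_0,k_1$ such that

$$g(t)=t^{p-1}-k_0-k_1/t$$

is nonnegative on $[b,c]$ and nonpositive on the rest of $(0,\infty)$. It follows that $\int_Jg\le\int_b^cg$. The terms with $k_0$ and $k_1$ cancel by (2.7), and we obtain

$$Q_p\le c^p-b^p. \tag{2.8}$$

It remains to relate $a$, $b$, and $c$. By (2.7), $c/b=\prod\omega_j/\prod\nu_j$, so the identity $\det E=d\det S$ gives $d=ab/c$. By (2.6) with $q=1$, (2.7), and admissibility,

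$$a+c-b\le P_1+Q_1=\operatorname{tr}(E-E_+)=\frac{\|Es\|^2}{d}\le\frac d{\sigma^2}=\frac{ab}{\sigma^2c}.$$

By (2.2) this says that $b/c\ge h(a/c)$. Now (1.4) gives $a^p+b^p\ge c^p$. Together with (2.8) and (2.6), this yields $Q_p\le a^p\le P_p$. □

For inexact secant data we obtain a bounded deterioration estimate. The steps in the next lemma are arbitrary.

LEMMA 2.3. *Let $A$ and $B_0$ be symmetric. Let $B_{j+1}$ be obtained from $B_j$ by (1.2)–(1.3), with pairs $(s_j,y_j)$ such that $\|y_j-As_j\|\le\eta_j\|s_j\|$, $\eta_j\ge0$. Then*

$$\|E_k\|_p^p\le\|E_0\|_p^p+4\sum_{j<k}\eta_j^p. \tag{2.9}$$

*If $m$ of the first $k$ steps are major, then also*

$$\|E_k\|^p\le\min(N,m+1)\,\|E_0\|^p+4\sum_{j<k}\eta_j^p. \tag{2.10}$$

*Proof.* Minor steps change nothing. For a major step put $\Delta=y_j-As_j$. There is a symmetric $D$ with $Ds_j=\Delta$ and $\|D\|_p^p\le2\eta_j^p$. Indeed, take $D=0$ if $\Delta=0$. Otherwise take a symmetric orthogonal map of $\operatorname{span}\{s_j,\Delta\}$ that sends $s_j/\|s_j\|$ to $\Delta/\|\Delta\|$, extend it by zero, and multiply by $\|\Delta\|/\|s_j\|$.

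Now $r_j=-(E_j-D)s_j$. Hence $s_j$ is admissible for $E_j-D$, and

$$E_{j+1}=U(E_j-D,s_j)+D.$$

Lemma 2.2 and two applications of (2.1) give $\|E_{j+1}\|_p^p\le\|E_j\|_p^p+4\eta_j^p$. This proves (2.9).

Let $v$ be a unit vector with $|v^TE_kv|=\|E_k\|$. Let the columns of $Q$ be an orthonormal basis for the span of $v$ and the $m$ major steps. For each major step $QQ^Ts_j=s_j$. So the matrix $Q^TB_jQ$ and the pair $(Q^Ts_j,Q^Ty_j)$ have the residual $Q^Tr_j$ and the same denominator $r_j^Ts_j$. They pass the test (1.3), and the update produces $Q^TB_{j+1}Q$. The secant error relative to $Q^TAQ$ is $Q^T\Delta$, whose norm is at most $\eta_j\|Q^Ts_j\|$.

We apply (2.9) to these matrices, whose order is at most $\min(N,m+1)$. Since $\|E_k\|\le\|Q^TE_kQ\|_p$, we obtain (2.10). □

By (2.10), $m$ updates amplify the initial error by at most $(m+1)^\alpha$. This replaces the factor $(1+2/\sigma)^m$ in the bound on $\|E_k\|$ in [10, Lemma 2.3].

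### 2.3. Convergence Results.

THEOREM 2.4. *Let Assumption 1.1 hold, let $B_0$ be symmetric, and let $\rho\in(0,1)$. Suppose that $\|e_0\|<\delta_0$ and*

$$\|E_0\|_p^p+\frac{4(\gamma\|e_0\|)^p}{1-\rho^p}\le\left(\frac{\rho}{(1+\rho)\beta}\right)^p. \tag{2.11}$$

*Then every $B_k$ is nonsingular and $\|e_{k+1}\|\le\rho\|e_k\|$ for all $k$. In particular, the iteration is locally q-linearly convergent whenever $\beta\|E_0\|_p<1/2$.*

*Proof.* Put $\theta=\rho/(1+\rho)$. Suppose that the first $k$ steps are defined and that $\|e_{j+1}\|\le\rho\|e_j\|$ for $j<k$. For these $j$,

$$\|y_j-As_j\|=\Big\|\int_0^1\big(F'(x_j+ts_j)-A\big)s_j\,dt\Big\|\le\gamma\|e_j\|\|s_j\|.$$

By (2.9), (2.11), and $p\le1$,

$$(\|E_k\|+\gamma\|e_k\|)^p\le\|E_0\|_p^p+4\sum_{j\le k}(\gamma\|e_j\|)^p\le(\theta/\beta)^p. \tag{2.12}$$

Hence $B_k$ is nonsingular and $\|B_k^{-1}\|\le\beta/(1-\theta)$. From

$$B_ke_{k+1}=E_ke_k-\big(F(x_k)-Ae_k\big) \tag{2.13}$$

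and (2.12) we get $\|e_{k+1}\|\le\theta(1-\theta)^{-1}\|e_k\|=\rho\|e_k\|$. This completes the induction.

For the last assertion, choose $\rho$ with $\beta\|E_0\|_p<\rho/(1+\rho)$ and take $\|e_0\|$ small. □

## 3. Divergence.

We now show that the exponent cannot be improved. We first find directions that amplify the error as much as Lemma 2.2 allows, up to a constant. The main difficulty is that the iteration chooses its own steps. We therefore construct affine problems on which it makes one prescribed update and then terminates, and we join these into a single smooth equation. Fitting a function to a prescribed orbit is a standard way to build counterexamples for secant methods; see [16].

### 3.1. Growth of the Error.

LEMMA 3.1. *Let $0<b<1$, $h(b)<a<1$, $\nu\neq0$, and $X=\operatorname{diag}(a\nu,-b\nu)$. There is a unit vector $u$, strictly admissible for $X$, such that $U(X,u)$ has the eigenvalues $0$ and $\nu$.*

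*Proof.* We may take $\nu=1$. Since $-b<-ab<a$, there is a unit vector $u$ with $u^TXu=-ab$. From $X^2=(a-b)X+abI$ and (2.2),

$$\|Xu\|^2=ab(1-a+b)<(ab/\sigma)^2.$$

So $u$ is strictly admissible. The Schur complement is $\det X/(u^TXu)=1$. □

LEMMA 3.2. *There is $C_1\ge1$, depending only on $\sigma$, with the following property. For $0<\delta\le\mu$ there are an integer $n\le C_1(\mu/\delta)^p$, a diagonal $n\times n$ matrix $X_0$ with $\|X_0\|<\delta$, and unit vectors $u_0,\dots,u_{n-2},w$ such that*

$$X_{j+1}=U(X_j,u_j),\qquad X_{n-1}=\mu ww^T,\qquad u_j^Tw=0,$$

*and each $u_j$ is strictly admissible for $X_j$.*

*Proof.* We begin with a list whose only entry is $\mu$. As long as some entry $\nu$ has $|\nu|\ge\delta$, we *split* it, that is, we replace it by $h(b)\nu$ and $-b\nu$ for some $b\in(0,1)$. Let $n$ be the final length of the list.

If $p<1$, we always use the $b$ for which equality holds in (1.4). The process stops because $b<1$ and $h(b)<1$. Splitting preserves $\sum|\nu|^p=\mu^p$, and every final entry has absolute value at least $\min(b,h(b))\delta$. Hence $n\le\min(b,h(b))^{-p}(\mu/\delta)^p$.

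If $p=1$, we use $b=\delta/(2|\nu|)\le1/2$. The entry $-b\nu$ is then never split. By (2.3), the other entry is smaller than $\nu$ in absolute value by at least $(1-\sigma^2)\delta/3$. Hence $n\le4(1-\sigma^2)^{-1}\mu/\delta$.

Now repeat the same $n-1$ splits with the same values of $b$, but replace each factor $h(b)$ by a slightly larger $a<1$. By continuity the final entries are still less than $\delta$ in absolute value. They form the diagonal of $X_0$.

We undo the splits in reverse order. Suppose that the nonzero eigenvalues of $X_j$ form the list just after a split. Apply Lemma 3.1 in the plane spanned by orthonormal eigenvectors for the two new entries. The update does not change $X_j$ on the orthogonal complement of that plane, so the nonzero eigenvalues of $X_{j+1}$ form the list just before the split. We end with $X_{n-1}=\mu ww^T$.

Finally, the null space of $X_{j+1}$ contains $u_j$ and the null space of $X_j$. Therefore $X_{n-1}u_j=0$ for all $j$. □

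### 3.2. Affine Problems.

We fix $N\ge8C_1+1$ and apply Lemma 3.2 with

$$\mu=\frac8{3\sigma},\qquad \delta=\mu\left(\frac{8C_1}{N-1}\right)^{\alpha}. \tag{3.1}$$

Then $8n\le N-1$. Let $V=V_1\oplus V_2\oplus V_3\oplus V_4$ be the space of the first $4n$ coordinates of $R^N$, divided into four copies of $R^n$. Let $w_i$ be the copy of $w$ in $V_i$, and put

$$g_1=\frac{w_1+w_2}{\sqrt2},\qquad g_2=\frac{w_3+w_4}{\sqrt2},\qquad W=\operatorname{span}\{w_1,w_3\}.$$

On $V$ define $G=\frac\sigma2(g_1g_2^T+g_2g_1^T)$, which has norm $\sigma/2$. We use the Halmos dilation [9] of $G$, padded with an identity block:

$$A=\begin{pmatrix}G&(I-G^2)^{1/2}&0\\(I-G^2)^{1/2}&-G&0\\0&0&I_{N-8n}\end{pmatrix}.$$

Then $A=A^T=A^{-1}$. For nonzero $v\in V$, the vector $Av$ is not in $V$, and its orthogonal projection onto $V$ is $Gv$. The last coordinate vector $\zeta$ satisfies $A\zeta=\zeta$ and is orthogonal to $V$ and to $AV$.

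We next list the updates that the iteration is to make. Let $d_0,\dots,d_M$ consist of the copies of $u_0,\dots,u_{n-2}$ in $V_1$, then those in $V_2$, $V_3$, and $V_4$, and finally $d_{M-1}=w_2$ and $d_M=w_4$. Put

$$E^{(0)}=\operatorname{diag}(X_0,-X_0,X_0,-X_0,0),\qquad E^{(j+1)}=U(E^{(j)},d_j),\qquad B^{(j)}=A+E^{(j)}.$$

Each $E^{(j)}$ vanishes on $V^\perp$ and leaves every $V_i$ invariant. Each $d_j$ is strictly admissible for $E^{(j)}$ and orthogonal to $W$. We have $\|E^{(0)}\|<\delta$, and the last two matrices are

$$E^{(M)}=\mu(w_1w_1^T+w_3w_3^T-w_4w_4^T),\qquad E^{(M+1)}=\mu(w_1w_1^T+w_3w_3^T).$$

The four blocks are there to hide the growing error until the last update. Let $\kappa_i(E)=g_i^TEg_i$. For $j<M$, the pair of blocks that is not being updated has the form $(X,-X)$. Hence, for $j<M$,

$$\begin{aligned}\kappa_2(E^{(j)})=\kappa_2(E^{(j+1)})=0&\quad\text{if }d_j\in V_1\oplus V_2,\\ \kappa_1(E^{(j)})=\kappa_1(E^{(j+1)})=0&\quad\text{if }d_j\in V_3\oplus V_4.\end{aligned} \tag{3.2}$$

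In the next lemma, the *residual* at $x$ is $A(x-z)$.

LEMMA 3.3. *The matrices $B^{(0)},\dots,B^{(M+1)}$ are nonsingular. Let $0\le j\le M$ and $z\in R^N$. Apply the SR1 iteration to $A(x-z)=0$, starting with the matrix $B^{(j)}$ at the point with residual $-B^{(j)}d_j$.*

*(i) The first step is $d_j$. It is major and produces $B^{(j+1)}$. Every later step $s$ lies in $AV$ and is minor, with $|r^Ts|\le\frac\sigma2\|r\|\|s\|$.*

*(ii) If $j<M$, the iteration reaches $z$ after two or three steps, and none of its nonzero residuals lies in $W$.*

*(iii) If $j=M$, the second residual is $\mu w_4$, and the following ones are*

$$\frac\mu2\Big[(2/5)^k(w_1+w_3)-(-2)^k(w_1-w_3)\Big],\qquad k=1,2,\dots. \tag{3.3}$$

*Proof.* Let $E$ be one of the $E^{(j)}$, and let $B=A+E=(I+EA)A$. The matrix $EA$ has its range in $V$ and agrees with $EG$ on $V$. Since $g_1^TEg_2=0$,

$$GEg_1=\tfrac\sigma2\kappa_1(E)\,g_2,\qquad GEg_2=\tfrac\sigma2\kappa_2(E)\,g_1. \tag{3.4}$$

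The range of $GE$ lies in $\operatorname{span}\{g_1,g_2\}$, so

$$\det(I+EA)=\det(I+EG)=\det(I+GE)=1-\tfrac{\sigma^2}4\kappa_1(E)\kappa_2(E).$$

By (3.2) this equals $1$ for $E^{(0)},\dots,E^{(M)}$. For $E^{(M+1)}$ we have $\kappa_1=\kappa_2=\mu/2$, and it equals $5/9$. So $B$ is nonsingular.

If the current residual is $\phi$, then $s=-B^{-1}\phi$ and the next residual is $r=\phi+As=-Es$. If $\phi\in V$, this reads

$$s=-Av,\qquad r=EGv,\qquad\text{where } v=(I+EG)^{-1}\phi\in V. \tag{3.5}$$

In that case $r\in V$ and $|r^Ts|=|r^TGv|\le\frac\sigma2\|r\|\|s\|$.

The first residual is $\phi^0=-B^{(j)}d_j$. So the first step is $d_j$, it is major, and the next residual is $\phi^1=-E^{(j)}d_j\in V$. From then on (3.5) applies with $E=E^{(j+1)}$. This proves (i).

For (ii), suppose that $d_j\in V_1\oplus V_2$; the other case is symmetric. Then $\phi^1\in V_1\oplus V_2$, so $G\phi^1=cg_2$ for some scalar $c$. By (3.2) and (3.4), $GEg_2=0$. Hence (3.5) gives

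$$\phi^2=(I+EG)^{-1}EG\phi^1=cEg_2,\qquad\phi^3=0.$$

We check that the nonzero residuals avoid $W$. First, $\phi^0\notin V$ because $Ad_j\notin V$. Next, $d_j^T\phi^1\neq0$, while $d_j\perp W$. Finally, $\phi^2$ lies in $V_3\oplus V_4$, and $g_2^T\phi^2=c\kappa_2(E)=0$. If $\phi^2\in W$, it is a multiple of $w_3$ orthogonal to $g_2$, and so it is zero.

For (iii), we have $\phi^1=\mu w_4$ and $\sigma\mu/4=2/3$. Therefore

$$EGw_4=EGw_3=\tfrac23w_1,\qquad EGw_1=\tfrac23w_3.$$

It follows that $w_1+w_3$ and $w_1-w_3$ are eigenvectors of $(I+EG)^{-1}EG$, with eigenvalues $2/5$ and $-2$. This matrix maps $w_4$ and $w_3=\frac12[(w_1+w_3)-(w_1-w_3)]$ to the same vector, which gives (3.3). □

### 3.3. Divergence Results.

THEOREM 3.4. *For each $\sigma\in(0,1)$ there are $C_2$ and $N_0$ such that the following holds for every $N\ge N_0$. There is a $C^\infty$ gradient map $F:R^N\to R^N$ whose only root is $0$, such that $A=F'(0)$ is symmetric and orthogonal and $F'$ has Lipschitz constant $1$. There are a symmetric $B_0$ with*

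$$\|B_0-A\|\le C_2N^{-\alpha(\sigma)}$$

*and points $x_0^{(i)}\to0$ such that the SR1 iteration from $(x_0^{(i)},B_0)$ is well defined and $\|x_k\|\to\infty$. The same is true for all initial points and symmetric initial matrices in some neighborhood of each pair $(x_0^{(i)},B_0)$.*

*Proof.* We use the objects of § 3.2 and take $B_0=B^{(0)}$. The bound on $\|B_0-A\|$ follows from (3.1).

We first arrange the affine iterations in a sequence of *runs*, numbered $l=0,\dots,2M$. Let $\phi_l$ be the first residual of run $l$. Run $2j$ is the iteration of Lemma 3.3, so $\phi_{2j}=-B^{(j)}d_j$. Run $2j+1$ starts with the matrix $B^{(j+1)}$ and the residual $\phi_{2j+1}=\zeta$. It reaches the root in the single step $-\zeta$. Since $\zeta$ is orthogonal to $V$ and $AV$, for $l<2M$

$$\text{the last step of run $l$ is orthogonal to }\phi_{l+1}. \tag{3.6}$$

Multiplying the first residual of a run by $\tau>0$ multiplies all of its steps and residuals by $\tau$ and leaves its matrices unchanged.

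Next we define $F$. Let $\Sigma$ be the finite set of vectors $A\phi$, where $\phi$ is a nonzero residual of a run $l<2M$. By Lemma 3.3(ii), and because $\zeta\notin W$, the set $\Sigma$ does not meet the subspace $AW$. Choose a $C^\infty$ function $\chi$ that equals $1$ near $\Sigma$ and has compact support disjoint from $AW$. Its support lies in an annulus $c_1\le\|x\|\le c_2$ with $c_1>0$.

Let $\tau_0>0$ be small and $\tau_{m+1}=\exp(-1/\tau_m)$. We use one copy of the sequence of runs for each $i\ge0$, and we write $m=i(2M+1)+l$ with $0\le l\le2M$. Define

$$z_m=0\quad(l=2M),\qquad z_m=z_{m+1}+\tau_{m+1}A\phi_{l+1}\quad(l<2M). \tag{3.7}$$

Then $\|z_m\|=O(\tau_{m+1})$, uniformly in $m$ and in small $\tau_0$. Set

$$\psi(x)=\sum_{m=0}^\infty\chi(x/\tau_m)\,z_m^TAx,\qquad F(x)=Ax-\nabla\psi(x).$$

The $m$th term is supported in the annulus $\mathcal A_m=\{c_1\tau_m\le\|x\|\le c_2\tau_m\}$, and its derivatives of order $k$ are $O(\tau_m^{1-k}\tau_{m+1})$. The series therefore converges uniformly together with all its derivatives. So $\psi$ is smooth and all its derivatives vanish at $0$.

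As $\tau_0\to0$, the ratios $\tau_{m+1}/\tau_m^2$ tend to zero uniformly in $m$. We may thus fix $\tau_0$ so that the following hold.

1. The annuli are disjoint and lie in the ball $\|x\|\le1/2$, and $\nabla^2\psi$ has Lipschitz constant $1$.
2. For every $m$, the function $\chi$ equals $1$ near $\Sigma+z_m/\tau_m$.
3. When $l=2M$, the points $\tau_mA\phi_{2M}$ and $\tau_m\mu Aw_4$ lie in no $\mathcal A_{m'}$ with $m'\ne m$.

By property 1, $\|F(x)-Ax\|\le\|x\|/2$, so $0$ is the only root. By properties 1 and 2,

$$F(x)=A(x-z_m)\quad\text{for }x\in z_m+\tau_m\Sigma. \tag{3.8}$$

Moreover, $F(x)=Ax$ on $AW$ and at the points in property 3.

Now let $m=i(2M+1)$ and $x_0^{(i)}=z_m+\tau_mA\phi_0$. These points tend to $0$. By (3.8), the iteration for $F$ follows run $0$, scaled by $\tau_m$, until it arrives at $z_m$. By (3.7), that point is the starting point of the next run. The value of $F$ there is therefore $\tau_{m+1}\phi_1$ instead of zero. By (3.6) the arriving step is minor, so the next run begins with the correct matrix.

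The same argument applies at the end of each run $l<2M$, and the iteration reaches run $2M$. The first two points of that run are those in property 3, and by (3.3) the others lie in $AW$. Hence the iteration follows this run forever, and $\|x_k\|\to\infty$.

It remains to perturb the initial data. Let $B_*=B^{(M+1)}$ and $T(B)=I-B^{-1}A$. Wherever $F(x)=Ax$, the next iterate is $T(B)x$. The matrix $T(B_*)=B_*^{-1}E^{(M+1)}$ has rank two. Its nonzero eigenvalues are $2/5$ and $-2$, and $v=A(w_1-w_3)$ is an eigenvector for $-2$.

Write $x=cv+x'$, with $x'$ in the complementary invariant subspace. Choose a norm $|\cdot|$ on that subspace with $|T(B_*)x'|\le|x'|/2$, and let

$$\mathcal K=\{x:\ |x'|<\epsilon|c|\}.$$

Since $v\in AW$, for small $\epsilon$ this cone misses the support of $\chi$ and all its dilates. Thus $F(x)=Ax$ on $\mathcal K$.

At $(v,B_*)$, the step $s=T(B)x-x$ and the residual $r=AT(B)x$ are nonzero and satisfy $|r^Ts|\le\frac\sigma2\|r\|\|s\|$, by (3.5). By continuity and homogeneity, the step is minor for all $(x,B)\in\mathcal K\times\mathcal N$, if $\epsilon$ is small and $\mathcal N$ is a small open neighborhood of $B_*$. After shrinking $\mathcal N$, we may also assume that $T(B)$ maps $\mathcal K$ into itself and multiplies $|c|$ by at least $3/2$. So every orbit that enters the open set $\mathcal K\times\mathcal N$ diverges.

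By (3.3), the orbit constructed above enters this set after finitely many steps. Up to that time its matrices are nonsingular, its residuals are nonzero, and the inequality in (1.3) either holds strictly or fails strictly. This finite part of the orbit therefore depends continuously on the initial data, and nearby orbits enter $\mathcal K\times\mathcal N$ as well. □

We can now prove (1.5).

THEOREM 3.5. *Let $\sigma\in(0,1)$. There is $C_\sigma$ such that for all $N\ge1$*

$$\tfrac12N^{-\alpha(\sigma)}\le R(N,\sigma)\le C_\sigma N^{-\alpha(\sigma)}.$$

*If $\|E_0\|$ is replaced by $\|E_0\|_q$ in the definition of $R(N,\sigma)$, then the radius is bounded away from zero uniformly in $N$ if and only if $q\le p(\sigma)$.*

*Proof.* The lower bound follows from Theorem 2.4, since $\|E_0\|_p\le N^\alpha\|E_0\|$. For $N\ge N_0$ the upper bound follows from Theorem 3.4, in which $\beta=1$. For the remaining $N$ we enlarge the constant, using $R(N,\sigma)\le1$, which is shown by $F(x)=x$ and $B_0=0$.

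If $q\le p$, then $\|E_0\|_p\le\|E_0\|_q$, and Theorem 2.4 gives a radius of at least $1/2$. If $q>p$, the examples of Theorem 3.4 have $\|E_0\|_q\le C_2N^{1/q-1/p}\to0$. □

In particular, no value of $\sigma$ gives a dimension-independent radius in the Frobenius norm. The trace norm gives one exactly when $\sigma\ge1/\sqrt2$.

## 4. Pointwise Updates for Optimal Control.

Optimality systems for control problems are indefinite, and their dimension grows as the mesh is refined. The pointwise method of [11] and [10] updates one small matrix at each time. Since Lemma 2.3 places no restriction on the steps, it applies to each of these matrices separately.

Let $v=(\xi,u)\in R^n$ collect the states and controls. The problem is to minimize $\int_0^TL(v,t)\,dt$ subject to $\dot\xi=f(v,t)$ and $\xi(0)=\xi_0$. With $H=\lambda^Tf+L$ and $z=(\lambda,\xi,u)$, the necessary conditions are

$$F(z)=\big(\dot\xi-f,\ \dot\lambda+H_\xi,\ H_u\big)=0,\qquad\xi(0)=\xi_0,\quad\lambda(T)=0.$$

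Let $\mathcal Y=L^\infty$, normed by the essential supremum of the Euclidean norm. Let $\mathcal X$ be the subspace of $W^{1,\infty}\times W^{1,\infty}\times L^\infty$ defined by the homogeneous boundary conditions, normed so that $\|z\|_{\mathcal Y}\le\|z\|_{\mathcal X}$.

ASSUMPTION 4.1. *The functions $f$ and $L$ have two derivatives in $v$. These functions and derivatives are continuous in $(v,t)$, and Lipschitz continuous in $v$ on bounded sets, uniformly in $t$. The necessary conditions have a solution $z^*$, and $F'(z^*):\mathcal X\to\mathcal Y$ has a bounded inverse of norm $\beta$.*

Write $F'(z)=C(z)+\operatorname{diag}(0,H_{vv})$, so that $C$ involves only first derivatives of the data. Let $A(t)=H_{vv}(z^*(t),t)$. The step $z_{k+1}-z_k\in\mathcal X$ solves

$$J_k(z_{k+1}-z_k)=-F(z_k),\qquad J_k=C(z_k)+\operatorname{diag}(0,B_k).$$

At each $t$, the $n\times n$ matrix $B_k(t)$ is updated by (1.2)–(1.3) with

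$$s_k=v_{k+1}-v_k,\qquad y_k=H_v(\lambda_k,v_{k+1},t)-H_v(\lambda_k,v_k,t).$$

Because $H$ is affine in $\lambda$, this $y_k$ is the $v$-component of the structured difference $F(z_{k+1})-F(z_k)-C(z_{k+1})(z_{k+1}-z_k)$ of [10]. We use only the $v$-components, both in the update and in the test.

THEOREM 4.1. *Let Assumption 4.1 hold and let $B_0(t)$ be measurable and symmetric, with*

$$\beta\operatorname*{ess\,sup}_t\|B_0(t)-A(t)\|<\tfrac12n^{-\alpha(\sigma)}.$$

*If $z_0\in z^*+\mathcal X$ is sufficiently near $z^*$, then the pointwise iteration is well defined and converges q-linearly to $z^*$ in the norm of $\mathcal X$.*

*Proof.* Let $e_k=z_k-z^*$ and $\epsilon_k=\operatorname*{ess\,sup}_t\|B_k(t)-A(t)\|_p$. The update preserves measurability. By hypothesis there is $\rho\in(0,1)$ with $\beta\epsilon_0<\theta=\rho/(1+\rho)$.

By Assumption 4.1 there is $\gamma$ such that, as long as the errors have norm at most one,

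$$\|C(z_k)-C(z^*)\|\le\tfrac\gamma2\|e_k\|_{\mathcal X},\qquad\|F(z_k)-F'(z^*)e_k\|_{\mathcal Y}\le\tfrac\gamma2\|e_k\|_{\mathcal X}^2,$$

and, for almost every $t$,

$$\|y_k(t)-A(t)s_k(t)\|\le\gamma\max(\|e_k\|_{\mathcal X},\|e_{k+1}\|_{\mathcal X})\,\|s_k(t)\|.$$

The last estimate follows from $y_k=\int_0^1H_{vv}(\lambda_k,v_k+\tau s_k,t)\,s_k\,d\tau$.

Choose $\|e_0\|_{\mathcal X}\le1$ so small that (2.11) holds with $\epsilon_0$ in place of $\|E_0\|_p$. Suppose that $\|e_{j+1}\|_{\mathcal X}\le\rho\|e_j\|_{\mathcal X}$ for $j<k$. We apply (2.9) at almost every $t$ with $\eta_j=\gamma\|e_j\|_{\mathcal X}$. As in (2.12), this gives

$$\epsilon_k+\gamma\|e_k\|_{\mathcal X}\le\theta/\beta.$$

Since $\|J_k-F'(z^*)\|\le\epsilon_k+\frac\gamma2\|e_k\|_{\mathcal X}$, the operator $J_k$ is invertible and $\|J_k^{-1}\|\le\beta/(1-\theta)$. The identity (2.13), with $J_k$ and $F'(z^*)$ in place of $B_k$ and $A$, now gives $\|e_{k+1}\|_{\mathcal X}\le\rho\|e_k\|_{\mathcal X}$. □

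## 5. Numerical Values of the Exponent.

Table 5.1 lists some values of $\alpha(\sigma)$. The first row and the four enclosures come from Lemma 2.1. For the second row, put $p=1/2$ and $b=x^2$ with $0<x<1$. Then (1.4) becomes $\sigma^2\ge x(1-x)^2/2$, and the right side attains its maximum $2/27$ at $x=1/3$. Rows three to five are the parameters used in the experiments of [10].

TABLE 5.1
*The exponent in $R(N,\sigma)\asymp N^{-\alpha(\sigma)}$*

| $\sigma$ | $\alpha(\sigma)$ |
|---|---|
| $1/\sqrt2\le\sigma<1$ | $1$ |
| $\sqrt{2/27}\approx0.272$ | $2$ |
| $0.6\times10^{-2}$ | between $7.3$ and $8$ |
| $0.6\times10^{-3}$ | between $10.7$ and $11$ |
| $0.6\times10^{-5}$ | between $17.3$ and $18$ |
| $10^{-8}$ | between $26.5$ and $27$ |

These values support the advice in [10] to use a larger $\sigma$ for stability, and they show that the exponent gains nothing beyond $\sigma=1/\sqrt2$. They describe worst-case behavior only. A larger $\sigma$ also makes the test harder to pass, and our results do not measure what the additional skipped updates cost in speed.
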